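\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\ba}{\mathbf a}
\newcommand{\eps}{\varepsilon}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Cl}{\operatorname{Cl}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\T}{\mathsf T}

\begin{document}

\title{Limiting Relaxation Spectra of Directed Small-World Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The decay rates and frequencies of relaxation on a directed network are given by the complex eigenvalues of its Laplacian. For directed Watts--Strogatz networks these have been approximated by a real mean field spectrum. Here we prove that the actual eigenvalue distribution converges in probability to a deterministic law, for every fixed even in-degree $k\ge2$ and every fixed rewiring probability $q\in(0,1]$. The ring may be replaced by any locally convergent sequence of networks with fixed in-degree at least two and bounded out-degree, including lattices of any dimension. The limit is always the Brown measure of the local limit of the rewired network. Thus rewiring any positive fraction of the links makes the spectrum a function of the local structure, which it need not be at $q=0$. Under a branching condition satisfied by rings and lattices, we also bound all small singular values for almost every complex shift. For the ring with $0<q<1$, the limit is within Wasserstein distance $\sqrt{2kq(2-q)}$ of the mean field law, but it has atoms inside the mean field gap and, for $k\ge4$, off the real axis.
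\end{abstract}

\maketitle

\section{Introduction}

Close to a stationary state, diffusion, consensus and phase locking on a network follow a linear equation $dx/dt=\Lambda x$, where $\Lambda$ is the graph Laplacian. The distribution of its eigenvalues tells how many collective modes relax at each rate. If the links are directed, it also tells at which frequencies they oscillate.

For the small-world networks of Watts and Strogatz \cite{WS}, Grabow, Grosskinsky, Kurths and Timme \cite{GGT,GGKT} approximated this spectrum by that of the ensemble-averaged network. The resulting eigenvalues are real, even for directed networks. For strong rewiring they used the laws of Gaussian matrices instead, noting the lack of a theory for sparse asymmetric ones. They also proposed extending the analysis to higher dimensions. Behind both approximations lies a basic question: does the spectrum of a single large directed small world approach a definite law, and what determines it?

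For undirected networks of bounded degree, counting closed walks shows that the limiting spectrum depends only on the statistics of finite neighborhoods. The local limit of the undirected Watts--Strogatz model is described in \cite{AIS}, and a semicircle law at growing degree is proved in \cite{MO}. For directed networks this principle fails. The adjacency eigenvalues of a directed cycle with doubled links lie on a circle of radius two. Turning one double link into two self-loops moves all but one of them to the origin. The obstruction is the possible presence of exponentially small singular values \cite{Girko,BC}.

Small Gaussian noise in all matrix entries removes this obstruction \cite{Sniady}. At bounded degree much less is known. Sah, Sahasrabudhe and Sawhney \cite{SSS} proved convergence of the spectrum for directed Erd\H os--R\'enyi graphs, and He and Huang \cite{HH} for random regular digraphs. For random digraphs with prescribed in-degree, Li, Litvak and Yu \cite{LLY} obtained the circular law at degrees at least $\log^{2+\eps}N$, where $N$ is the number of nodes. In these models all links are random, and the bounded-degree ones are locally trees. A small world retains a positive density of short loops. In two or more dimensions its surviving lattice links can even percolate. We know of no earlier limit theorem for the complex spectrum of such networks at fixed degree.

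Here we prove one for an arbitrary underlying geometry. From \cite{SSS} we take the strategy of showing that near-kernel vectors are spread out and then removing them with randomness reserved for the end. The main new step is a count of the possible supports of approximate eigenvectors of an arbitrary bounded-degree network. It replaces the unique-neighbor expansion used in \cite{SSS}.

Section \ref{sec:model} defines the model and states the results. Section \ref{sec:count} counts supports, and Sec.~\ref{sec:spread} shows that shortcuts spread near-kernel vectors over the network. We bound the small singular values in Sec.~\ref{sec:sing} and derive the limit law in Sec.~\ref{sec:limit}. Section \ref{sec:mf} compares it with mean field theory, and Sec.~\ref{sec:sum} concludes.

\section{Rewired networks and their spectra}\label{sec:model}

\subsection{The model}

Fix integers $k\ge2$ and $\Delta$. A \emph{base network} is an $N\times N$ matrix $B$ with nonnegative integer entries, row sums $k$ and column sums at most $\Delta$. The entry $B_{ij}$ counts the inputs that node $i$ receives from node $j$. We divide each row into $k$ ordered \emph{slots}. A slot $e$ belongs to a row $i(e)$ and points to a column $j(e)$.

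Distances and balls refer to the undirected graph underlying $B$. We consider a \emph{locally convergent} sequence of base networks with $N\to\infty$. This means that, for every $r$, the rooted directed multigraph induced on the ball of radius $r$ around a uniform node converges in distribution. Examples are the ring with $k/2$ neighbors on either side and the nearest-neighbor tori of any fixed dimension.

Each slot is rewired independently with probability $q\in(0,1]$. It then points to an independent uniform node and is called a \emph{shortcut}. Let $E$ be the set of shortcuts, $A$ the resulting adjacency matrix, and $K$ the matrix of the slots that were not rewired. The Laplacian is $\Lambda=A-kI$, so it suffices to study $A$.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Fix $q\in(0,1]$ and a locally convergent sequence of base networks. For every $z\in\C$, the empirical distribution of the singular values of $z-A$ converges weakly in probability to a deterministic law $\nu_z$, which depends only on $z$, $q$ and the local limit of $B$. The function $\phi(z)=\int\log t\,d\nu_z(t)$ is locally integrable, and
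\begin{equation}
\frac1N\sum_{l=1}^N\delta_{\lambda_l(A)}\ \longrightarrow\ \mu:=\frac1{2\pi}\nabla^2\phi
\end{equation}
weakly in probability. The limit $\mu$ is a probability measure.
\end{theorem}

The formula for $\mu$ defines the Brown measure of the local limit of $A$ \cite{BC}. That local limit is described in Sec.~\ref{sec:limit}.

Let $\Out(a)$ be the set of $j$ with $(K^n)_{aj}>0$ for some $n\ge0$, and put $\In(a)=\{j:a\in\Out(j)\}$. Define the branching number
\begin{equation}
\chi=\sup_L\lim_{N\to\infty}\frac{qk}{N}\sum_a\E\min(|\Out(a)|,L).
\end{equation}
If the set $\Out$ of the root is infinite with positive probability in the local limit, then $\chi=\infty$. Otherwise, by Wald's identity, $\chi$ is the mean number of shortcuts belonging to that set. Every finite nonempty set in an infinite lattice has at least two links leaving it. Hence $\chi\ge2$ for rings and tori, for every $q>0$.

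\begin{theorem}\label{thm:sing}
Suppose in addition that $\chi>1$. Let $\sigma_1\le\dots\le\sigma_N$ be the singular values of $z-A$. For almost every $z\in\C$ and every $\eps>0$ there is $C$ such that, for large $N$, with probability at least $1-\eps$,
\begin{equation}
\sigma_h\ge\exp\left[-C\log^{23}(eN/h)\right]\qquad\text{for all }1\le h\le N.
\end{equation}
\end{theorem}

The directed model of \cite{GGKT} avoids self-loops and double links. This excludes at most $2k$ targets for each shortcut. Its law therefore has density at most $(1-2k/N)^{-kN}=O(1)$ with respect to ours, and both theorems hold for it as well.

\subsection{Notation}

Constants $C,c>0$ may change from line to line. They may depend on the base sequence, on $q$ and $z$, and on constants already fixed, but not on $N$. Below, $\delta_j$ is the $j$th unit vector and $v_U$ is the vector $v$ with its entries outside $U$ set to zero. We write
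\begin{equation}
\omega(s)=\log(eN/s),\qquad \theta_s=\exp[-\omega(s)^{14}].
\end{equation}
For a possibly rectangular matrix $X$, let $\cN(X,\eta)$ be the largest dimension of a subspace on which $\|Xv\|\le\eta\|v\|$. For square matrices it is unchanged by transposition. A set $S$ \emph{carries} a vector $v$ if $v_j=0$ outside $S$ and $|v_j|\ge1$ on $S$.

\section{Counting localized modes}\label{sec:count}

Everything in this section is deterministic.

\subsection{An arithmetic bound}

We first use integrality to limit the number of small singular values, in the spirit of L\"uck \cite{Luck}. A related qualitative theory for transcendental coefficients is developed in \cite{JZ}.

\begin{lemma}\label{lem:arith}
Almost every $z\in\C$ is transcendental and has the following property. There is $C$ such that, for every $n$, every nonnegative integer $n\times n$ matrix $F$ with row sums at most $k$, and every $\gamma\in(0,1]$,
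\[
\cN\big(z-F,\exp(-C\gamma^{-3})\big)\le\gamma n .
\]
\end{lemma}

\begin{proof}
A monic integer polynomial of degree $d$ with all roots of modulus at most $k$ has coefficients of modulus at most $(2k)^d$. These polynomials have at most $e^{Cd^2}$ roots altogether. By the Borel--Cantelli lemma, almost every transcendental $z$ has distance at least $e^{-C_zd^2}$ from those roots, for all $d$.

Put $\rho=\exp(-C'\gamma^{-2})$ with $C'$ large. Suppose an irreducible factor of degree $d$ of the characteristic polynomial of $F$ has $j>\gamma d/2$ roots within $\rho$ of $z$. The preceding bound excludes $d\le4/\gamma$. For $d>4/\gamma$ we have $j\ge2$, and the discriminant of the factor has modulus at most
\[
(2\rho)^{j(j-1)}(2k)^{d^2}\le\big[2k(2\rho)^{\gamma^2/8}\big]^{d^2}<1 .
\]
This is impossible for a nonzero integer. So at most $\gamma n/2$ eigenvalues of $F$ lie within $\rho$ of $z$.

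Now suppose $\cN(z-F,\eta)>\gamma n$ with $\eta<\rho$. On the circle $|\zeta-z|=\eta$, more than $\gamma n$ singular values of $\zeta-F$ are at most $2\eta$. The product of the others is at most $\exp(\|\zeta-F\|_{\HS}^2/2)\le e^{Cn}$. Averaging $\log|\det(\zeta-F)|$ over the circle gives
\[
\frac{\gamma n}2\log\eta+n\log\rho\le\sum_l\log\max(|\lambda_l(F)-z|,\eta)\le\gamma n\log(2\eta)+Cn .
\]
Hence $\log(1/\eta)\le C\gamma^{-3}$.
\end{proof}

We fix such a $z$ until the end of Sec.~\ref{sec:sing}. Let $M$ denote either $z-K$ or $(z-K)^{\T}$. It is invertible and $\|M\|\le C$. The next two lemmas hold uniformly over all realizations of $K$.

\subsection{Supports with few sources}

We need the following consequence of the dual set sparsification lemma of \cite{BDM}; see also \cite{AB}. If $V\subset\mathbb R^n$ is a subspace of dimension $d<r\le n$, there is a set $J$ of at most $r$ coordinates with
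\[
\|x\|\le\frac{1+\sqrt{n/r}}{1-\sqrt{d/r}}\,\|x_J\|\qquad(x\in V).
\]
Now let $V\subset\C^n$ have dimension at most $d$, where $d>0$ is real. Separating real and imaginary parts, we obtain a set $J$ with
\begin{equation}\label{eq:select}
|J|\le8d,\qquad\|x\|\le C\sqrt{1+n/d}\,\|x_J\|\qquad(x\in V).
\end{equation}
Here we take $J=\emptyset$ if $d<1$, and all coordinates if $8d\ge n$.

We also use two elementary bounds. For $0<x\le1$ and a random subset $Y$ of an $n$-element set,
\begin{equation}\label{eq:binom}
\log\sum_{l\le d}\binom nl\le xn+d\log\frac1x,\qquad \operatorname{Ent}(Y)\le xn+\E|Y|\log\frac1x .
\end{equation}
Both follow by comparison with the probability weights $x^{|Y|}(1+x)^{-n}$.

\begin{lemma}\label{lem:count}
For $\eps\in(0,1)$ there is $C_\eps$ such that the following holds whenever $\omega(s)$ is large enough. For every $R\subset[N]$, at most $\exp(\eps s+C_\eps|R|)$ sets $S$ with $|S|\le s$ carry a vector $v$ satisfying $|(Mv)_j|\le\theta_s$ for all $j\notin R$.
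\end{lemma}

\begin{proof}
Write $\omega=\omega(s)$, and let $M'$ be $M$ without the rows in $R$. Choose $S$ uniformly from the family to be counted. We bound its entropy.

Order the nodes by decreasing $\Prob(j\in S)$. Let $U_i$ consist of the first $\min(2^is,N)$ nodes, for $0\le i\le I$, where $U_I=[N]$ and $I\le2\omega$. Put $U_{-1}=\emptyset$ and $\Sigma_i=U_i\setminus U_{i-1}$. Since $\E|S|\le s$, we have $\Prob(j\in S)\le2^{1-i}$ on $\Sigma_i$.

Restrict $M'$ to the columns in $U_i$. Let $V_i$ be the span of its right singular vectors with singular value at most $\eta=\exp(-C\omega^{12})$, including the kernel. Lemma \ref{lem:arith}, applied to the principal submatrix on $U_i$, gives
\[
\dim V_i\le d_i:=\omega^{-4}|U_i|+|R| .
\]
By (\ref{eq:select}) there is $J_i\subset\Sigma_i$ with $|J_i|\le8d_i$ and $\|x_{\Sigma_i}\|\le C\omega^2\|x_{J_i}\|$ for $x\in V_i$. The sets $J_i$ do not depend on the sampled $S$.

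For any $v\in\C^N$, the distance of $v_{U_i}$ from $V_i$ is at most
\[
\|M'v_{U_i}\|/\eta\le\big(\|M'v\|+C\|v_{U_i^c}\|\big)/\eta .
\]
Therefore
\[
\|v_{U_{i-1}^c}\|\le e^{C\omega^{12}}\big(\|M'v\|+\|v_{J_i}\|+\|v_{U_i^c}\|\big).
\]
Set $J_{\ge i}=\bigcup_{l\ge i}J_l$. Downward induction from $i=I$ yields
\begin{equation}
\|v_{\Sigma_i}\|\le e^{C\omega^{13}}\big(\|M'v\|+\|v_{J_{\ge i}}\|\big)\qquad(v\in\C^N).
\end{equation}
Thus $v_{\Sigma_i}=\Phi_i(M'v,v_{J_{\ge i}})$ for a fixed linear map $\Phi_i$ of norm at most $2e^{C\omega^{13}}$.

For the vector carried by $S$ we have $\|M'v\|\le\theta_se^{\omega/2}\sqrt s$. So $v_{\Sigma_i}$ is within $e^{-\omega}\sqrt s$ of $y=\Phi_i(0,v_{J_{\ge i}})$. The vector $y$ lies in a subspace determined by $S\cap J_{\ge i}$, of dimension at most $m_i=|S\cap J_{\ge i}|$.

Except at $16e^{-2\omega}s$ or fewer nodes of $\Sigma_i$, we have $|y_j-v_j|\le1/4$. At such a node, $j\in S$ exactly when one of the four inequalities
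\[
\pm\operatorname{Re}y_j>1/3,\qquad\pm\operatorname{Im}y_j>1/3
\]
holds. A system of $n$ affine inequalities on $\mathbb R^d$ has at most $\sum_{l\le d}\binom nl$ truth patterns. Here $n=4|\Sigma_i|$ and $d\le2m_i$.

We can therefore encode $S$ by all the sets $S\cap J_i$, followed by the truth pattern and the set of corrections for each $\Sigma_i$. Using (\ref{eq:binom}) with $x=\eps4^{-i}$,
\[
\operatorname{Ent}(S)\le\sum_{i=0}^I\Big[6\eps2^{-i}s+\big(3\E m_i+16e^{-2\omega}s\big)\log\frac{4^i}\eps\Big].
\]
The ordering of the nodes gives
\[
\E m_i\le\sum_{l=i}^I2^{1-l}\,8d_l\le C\big(\omega^{-3}s+2^{-i}|R|\big).
\]
Hence $\operatorname{Ent}(S)\le12\eps s+C_\eps(s/\omega+|R|)$. Rescale $\eps$ and take $\omega$ large.
\end{proof}

\subsection{Isolated sources}

Let $\Cl(a)$ be the support of $M^{-1}\delta_a$. The entry $(z-K)^{-1}_{ja}$ is a rational function of $z$ over $\mathbb Q$, with expansion $\sum_nz^{-n-1}(K^n)_{ja}$ at infinity. Since $z$ is transcendental, $\Cl(a)=\In(a)$ for $M=z-K$, and $\Cl(a)=\Out(a)$ for the transpose.

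Let $\ba=(a_1,\dots,a_w)$ be a list of nodes. Define $\cG_s(M,\ba)$ as the family of sets of size $s$ that carry a vector $v$ with the following property. For all $j$ outside some set $R$ of size at most $s/\omega(s)^2$,
\begin{equation}
\begin{aligned}
|(Mv)_j|&\le\theta_s&&\text{if $j$ does not occur in $\ba$},\\
|(Mv)_j|&\ge1/2&&\text{if $j$ occurs exactly once in $\ba$}.
\end{aligned}
\end{equation}
Given $L$, call an entry of $\ba$ \emph{crowded} if another entry lies within distance $4L$. Let $b$ be the number of crowded entries.

\begin{lemma}\label{lem:sources}
Given $\eps\in(0,1)$ and $L_0$, there are $L\ge L_0$ and $C_\eps$ such that, for large $\omega(s)$ and every list $\ba$,
\begin{equation}\label{eq:Gcount}
|\cG_s(M,\ba)|\le\exp[\eps(s+w)+C_\eps b].
\end{equation}
If this family is nonempty, then also
\begin{equation}\label{eq:Gsize}
\sum_{l=1}^w\min(|\Cl(a_l)|,L_0)\le(1+\eps)s+L_0b .
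\end{equation}
\end{lemma}

\begin{proof}
Fix $S$ in the family, with its $v$ and $R$, and write $\omega=\omega(s)$. The balls of radius $2L$ around uncrowded entries are disjoint and contain no other entries. Call an uncrowded entry \emph{simple} if its ball misses $R$ and contains fewer than $L$ points of $S$. At most $s/L+s/\omega^2$ uncrowded entries are not simple.

Let $a$ be simple. One of the $L$ pairs of spheres around $a$, with radii $(1,2),\dots,(2L-1,2L)$, misses $S$. Denote its radii by $r+1,r+2$. Let $v'$ be the restriction of $v$ to the ball of radius $r$, with support $S'$. Then $Mv'$ is the restriction of $Mv$ to the ball of radius $r+1$. Thus
\[
Mv'=\beta\delta_a+O_L(\theta_s),\qquad|\beta|\ge1/2 .
\]
Restrict $M$ to the columns $S'$ and the rows in this larger ball, and mark row $a$. Up to relabeling, the result belongs to a finite list of injective matrices. Over this list, the nonzero distances from $\delta_a$ to the range are bounded below, and so are the least singular values. For small $\theta_s$ it follows that $M^{-1}\delta_a$ is supported in $S'$ and that $\|v'-\beta M^{-1}\delta_a\|<1$. Since $|v'_j|\ge1$ on $S'$, we get $S'=\Cl(a)$.

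Every uncrowded entry $a$ whose ball misses $R$ therefore has at least $\min(|\Cl(a)|,L)$ points of $S$ in its ball. Summing proves (\ref{eq:Gsize}) once $L_0/\omega^2\le\eps$.

Subtract from $v$ the vectors $v'$ of all simple entries. The remainder satisfies the condition of Lemma \ref{lem:count}, with the exceptional set consisting of $R$ and the entries that are not simple. This set has size at most $b+s/L+2s/\omega^2$.

The set $S$ is determined by $R$, by the choice of uncrowded entries that are not simple, and by the support of the remainder. There are at most $e^{2s/\omega}$ choices of $R$. By (\ref{eq:binom}) there are at most $\exp[\eps w+(2s/L)\log(1/\eps)]$ choices of entries. Lemma \ref{lem:count}, used with $\eps/2$, counts the remainders. Taking $L$ and then $\omega$ large proves (\ref{eq:Gcount}).
\end{proof}

\section{Spreading by shortcuts}\label{sec:spread}

Assume $\chi>1$ in this section and the next, and fix a constant $C_0\ge e$. Call a nonnegative integer $N\times N$ matrix \emph{tame} if its row sums are at most $k$ and its column sums $d_j$ satisfy $\sum_je^{d_j}\le C_0N$. Then $\sum_jd_j^2\le CN$. By Jensen's inequality, any $m$ columns have total sum at most $m\log(C_0N/m)$.

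\subsection{Absence of localized quasimodes}

An \emph{$s$-quasimode} of $X$ is a vector $v$, carried by a set of size $s$, with $|(Xv)_j|\le\theta_s$ for all but at most $s/\omega(s)^2$ indices $j$.

\begin{lemma}\label{lem:quasi}
There is $c_0>0$ such that the following event has probability tending to zero: $A$ is tame, and $z-A$ or its transpose has an $s$-quasimode with $\log N\le s\le c_0N$.
\end{lemma}

\begin{proof}
\emph{Typical surviving links.} Choose $L_1$ for which the limit in the definition of $\chi$ exceeds one. Explore $\Out(a)$ breadth first, revealing the slots of at most $L_1$ nodes. By Wald's identity, the expected number of shortcuts found is $qk\,\E\min(|\Out(a)|,L_1)$. Let $L_0\ge L_1$ bound the size of every ball of radius $L_1$. A shortcut $e$ is found from at most $\min(|\In(i(e))|,L_0)$ starting nodes.

Sums of these local quantities concentrate by the bounded differences inequality, and $|E|/N\to qk$ in probability. So there is $\xi\in(0,1/2)$ such that, with $q'=(1-2\xi)q$, the following holds with probability tending to one. We have $|E|\ge(1-\xi)qkN$, and both averages
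\begin{equation}\label{eq:typ}
\frac1{|E|}\sum_{e\in E}\min(|\In(i(e))|,L_0),\qquad\frac1N\sum_a\min(|\Out(a)|,L_0)
\end{equation}
are at least $(1+\xi)/(q'k)$. Call such $E$ typical. We next choose $\eps$ small, then $L$ by Lemma \ref{lem:sources}, and finally $c_0$ small. The constants $c$ below do not depend on $\eps$.

\emph{Shortcuts as sources.} We have
\begin{align}
(z-K)v&=(z-A)v+\sum_{e\in E}v_{j(e)}\delta_{i(e)},\label{eq:right}\\
(z-K)^{\T}v&=(z-A)^{\T}v+\sum_{e\in E}v_{i(e)}\delta_{j(e)}.\label{eq:left}
\end{align}
Call these the right and the left case. Call a shortcut active if its term in the sum is nonzero. The support $S$ of a quasimode belongs to $\cG=\cG_s(M,\ba)$, where $\ba$ lists the rows of the active shortcuts in the right case and their columns in the left case. If $A$ is tame, the length $w$ of the list is at most $Cs\,\omega(s)$. We consider only such $w$, so $w/N$ is arbitrarily small when $c_0$ is small.

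\emph{Independent lists.} Fix $E$, assumed typical in the right case. Let $\ba$ have $w$ independent entries. Each is the row of a uniform shortcut in the right case, and a uniform node in the left case.

Let $b'$ count the entries within distance $4L$ of an earlier entry. The remaining crowded entries are distinct nodes, each within $4L$ of an entry counted by $b'$. Hence $b\le C_Lb'$. Given its predecessors, an entry is counted by $b'$ with probability at most $C_Lw/N$. For any fixed $x$ we therefore have $\E_{\ba}e^{xb}\le e^{\eps w}$ if $c_0$ is small. By (\ref{eq:Gcount}),
\begin{equation}\label{eq:A}
\E_{\ba}|\cG|\le\big(\E_{\ba}|\cG|^2\big)^{1/2}\le e^{2\eps(s+w)} .
\end{equation}

Suppose $E$ is typical and $w\ge q'ks$. The sum in (\ref{eq:Gsize}) has mean at least $(1+\xi)w/(q'k)$. If $\cG\ne\emptyset$ and $\eps\le\xi/2$, then either $L_0b\ge\xi w/(4q'k)$, or the sum falls short of its mean by at least $\xi w/(4q'k)$. The exponential moment of $b$ and Hoeffding's inequality bound the probability of this by $2e^{-cw}$. For small $\eps$, the Cauchy--Schwarz inequality and (\ref{eq:A}) give
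\begin{equation}\label{eq:B}
\E_{\ba}|\cG|\le2e^{-cw}\qquad(E\text{ typical},\ w\ge q'ks).
\end{equation}

\emph{The right case.} Fix a typical $E$. The probability that exactly $w$ prescribed shortcuts point into a prescribed set of size $s$ is $(s/N)^w(1-s/N)^{|E|-w}$. Sum over the choices of shortcuts and over $S\in\cG$. The expected number of supports with $w$ active shortcuts is at most
\[
\frac{|E|^w}{w!}\Big(\frac sN\Big)^w\Big(1-\frac sN\Big)^{|E|-w}\E_{\ba}|\cG|\le e^{\eps w}\,\Prob(Z=w)\,\E_{\ba}|\cG| ,
\]
where $Z$ is Poisson with mean $s|E|/N\ge(1-\xi)qks$. For $w<q'ks$ use $\Prob(Z<q'ks)\le e^{-cs}$ and (\ref{eq:A}). For larger $w$ use (\ref{eq:B}). The sum over $w$ is at most $Ce^{-cs}$.

\emph{The left case.} Let $w(S)$ be the number of shortcuts with row in $S$. Given $E$, their columns are independent and uniform. The expected number of supports, restricted to typical $E$, is thus at most
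\[
\sum_w\E_{\ba}\sum_{|S|=s}\Prob_q\big(w(S)=w,\ S\in\cG_s(M,\ba),\ E\text{ typical}\big),
\]
where $\Prob_q$ is the law of $E$. Terms with $w\ge q'ks$ are bounded by (\ref{eq:B}).

For $w<q'ks$, drop the typicality requirement. For fixed $S$ and $\ba$, the remaining event depends only on the $ks$ slots belonging to $S$, because $(z-K)^{\T}v$ involves only these slots. We change the rewiring probability, as in the comparison of cluster volume and boundary in percolation \cite{AKN}. On this event the likelihood ratio of these slots is
\[
\Big(\frac q{q'}\Big)^w\Big(\frac{1-q}{1-q'}\Big)^{ks-w}\le e^{-cs}.
\]
The term is therefore at most $e^{-cs}\E_{q'}\E_{\ba}|\cG|$. In the left case (\ref{eq:A}) holds for every $E$, so the total is again at most $Ce^{-cs}$.

Summing both bounds over $s\ge\log N$ completes the proof.
\end{proof}

\subsection{Near-kernel spaces are extended}

\begin{lemma}\label{lem:spread}
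There is $c_1>0$, depending only on $c_0$ and $C_0$, such that for every $C_2$ the following holds if $\gamma>0$ is small enough. Suppose $A$ is tame and has none of the quasimodes in Lemma \ref{lem:quasi}. Let $1\le h\le\gamma N$ and $\tau=\exp[-\omega(h)^{22}]$. Let $F$ be tame and differ from $A$ in at most $C_2h$ rows, and let $X$ be $z-F$ or its transpose.

Let $P$ be the orthogonal projection onto a space $V$ of dimension at least $h$ on which $\|Xv\|\le\tau\|v\|$. Then $\|P\delta_j\|\ge\tau$ for at least $c_1N$ nodes $j$. If $X=z-F$, then also $\|P(\delta_j-\delta_{j'})\|\ge\tau$ for at least $c_1N^2$ ordered pairs $(j,j')$.
\end{lemma}

\begin{proof}
Write $\omega=\omega(h)$, which is large when $\gamma$ is small. Tameness gives
\begin{equation}\label{eq:rows}
\sum_i\Big(\sum_j|X_{ij}|\Big)^2\le CN .
\end{equation}

\emph{An initial support.} Put $\tau_0=\exp(-\omega^{19})$ and $U=\{j:\|P\delta_j\|\ge\tau_0\}$. Let $Q$ be the coordinate projection onto $U^c$. By (\ref{eq:rows}),
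\[
\|QP\|_{\HS}^2+\|XQP\|_{\HS}^2\le CN\tau_0^2 .
\]
So $\|Qv\|+\|XQv\|\le C\tau_0e^{\omega/2}\|v\|$ on a subspace of $V$ of dimension at least $h/2$. Restricting these vectors to $U$ shows that the principal submatrix $X_U$ satisfies $\cN(X_U,C\tau_0e^{\omega/2})\ge h/2$. Lemma \ref{lem:arith}, with parameter $\omega^{-6}$, gives $|U|\ge h\omega^6/2$.

\emph{Growth of the support.} Put $\tau_1=\exp(-\omega^{21})$ and $U'=\{j:\|P\delta_j\|\ge\tau_1\}$. Take a standard complex Gaussian vector $v$ in $V$. Its $j$th entry has variance $\|P\delta_j\|^2$. By Markov's inequality, with positive probability $|v_j|\ge\tau_0/10$ on at least half of $U$ and
\begin{equation}\label{eq:gauss}
\|Xv\|^2\le10N\tau^2,\qquad\sum_{j\notin U'}|v_j|^2\le10N\tau_1^2 .
\end{equation}
Fix such a $v$. For $0\le n\le3\omega^5$ define
\[
t_n=\frac{\tau_0}{10}e^{-n\omega^{15}}\ge e^{-4\omega^{20}},\qquad S_n=\{j:|v_j|\ge t_n\}.
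\]
Each $s=|S_n|$ is at least $h\omega^6/4\ge\log N$.

Suppose $s\le c_0N$ and $|S_{n+1}\setminus S_n|\le s/\omega^4$. Decompose
\[
Xv_{S_n}=\big(Xv-Xv_{S_{n+1}^c}\big)-Xv_{S_{n+1}\setminus S_n}.
\]
By (\ref{eq:rows}) and (\ref{eq:gauss}), the bracket has squared norm at most $CNt_{n+1}^2$. So at most $h$ of its entries exceed $t_ne^{-\omega^{14}}$. By tameness the last term has at most $Cs/\omega^3$ nonzero entries. Replacing $F$ by $A$ changes at most $2kC_2h$ entries of the product. These exceptions number at most $s/\omega^2$ in total. As $\omega(s)\le\omega$, the vector $v_{S_n}/t_n$ is a forbidden quasimode.

Thus $|S_n|$ grows by a factor of at least $1+\omega^{-4}$ at each step until it exceeds $c_0N$. This takes at most $2\omega^5$ steps. By (\ref{eq:gauss}), at most $10N\tau_1^2/t_n^2\le c_0N/2$ points of $S_n$ lie outside $U'$. Hence $|U'|\ge c_0N/2$. This proves the first assertion for any $c_1<c_0/2$.

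\emph{Differences.} Let $X=z-F$, and require also $c_1[1+\log(C_0/c_1)]\le1/2$. If the second assertion fails, there is $j_0$ for which
\[
J=\{j:\|P(\delta_j-\delta_{j_0})\|\ge\tau\}
\]
has fewer than $c_1N$ elements. Since $U'\not\subset J$, we have $\|P\delta_{j_0}\|\ge\tau_1-\tau$.

By tameness, at least $N/2$ rows of $X$ have no entry in $J$. As $\|XP\|_{\HS}^2\le N\tau^2$, one of the corresponding rows of $XP$ has norm at most $2\tau$. If $d\in\{0,\dots,k\}$ is the sum of that row of $F$, then
\[
|z-d|(\tau_1-\tau)\le(2+|z|+k)\tau .
\]
This is false for large $\omega$.
\end{proof}

\section{The smallest singular values}\label{sec:sing}

We now prove Theorem \ref{thm:sing}. In \cite{SSS} the last near-kernel directions are removed by nodes of large degree. All our rows have only $k$ slots, so we use chains of fully rewired nodes instead.

The constants are chosen in the following order. The error probability $\eps$ determines $C_0$, and hence $c_0$ and $c_1$. Next come a small density $\alpha$ and large integers $C_1$, $H$ and $\ell$, in turn. Last come a small $\gamma$ and a large $C_3$.

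\subsection{Reserving randomness}

Fix a set $D$ of $\lfloor\alpha N\rfloor$ nodes, where $(3+\Delta)\alpha\le c_1/8$. Call a slot \emph{free} if it is the first slot of its row and both its row and its base column lie outside $D$. A \emph{chain} is a sequence of distinct nodes $x_1,\dots,x_\ell\in D$ with the following properties.
\begin{enumerate}
\item All slots of these nodes are rewired.
\item For $l<\ell$, the first slot of $x_l$ points to $x_{l+1}$. All other slots of these nodes, called \emph{exits}, point outside $D$.
\item Exactly one further slot points into the chain. It is free and points to $x_1$.
\end{enumerate}
A given sequence is a chain with probability at least $cN^{1-\ell}$, so the expected number of chains is at least $cN$. Each chain node has exactly one slot pointing to it, which makes distinct chains disjoint. Changing one slot therefore changes their number by at most three. By the bounded differences inequality there are at least $cN$ chains with probability tending to one.

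For every slot that is not free, reveal whether it is rewired, whether it points into $D$, and if so where. For every node of $D$, reveal how many free slots point to it. This determines the chains. Let $H^n\le\gamma N<H^{n+1}$. Select and number
\[
m_*=C_1(H^n+\dots+H)
\]
chains by a fixed rule. For small $\gamma$ there are enough of them, and $m_*\le c_1N/8$.

Next reveal the free slots pointing to each node of $D$ other than the first nodes of selected chains. Also reveal the columns of all slots that are not free, except the exits of selected chains. Let $\mathcal S$ be the set of free slots still unrevealed. With probability tending to one, $|\mathcal S|\ge(1-(3+\Delta)\alpha)N\ge(1-c_1/8)N$.

Every free slot has the same probability $q/N$ of pointing to a given node of $D$. The conditional law of $A$ can therefore be generated as follows. Give each slot in $\mathcal S$ an independent provisional column, drawn from its original law conditioned to avoid $D$. Then, for $t=1,\dots,m_*$, choose $e_t$ uniformly among the unused slots of $\mathcal S$ and redirect it to the first node of chain $t$. Choose the exits of that chain independently and uniformly outside $D$.

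Let $A_t$ be the matrix after $t$ steps, with the rows of the later selected chains set to zero. Their columns are then zero as well. We have $A_{m_*}=A$, and $A_t$ differs from $A$ in at most $(\ell+1)(m_*-t)$ rows.

Every $A_t$ is bounded entrywise by the sum of $A$ and the matrix of provisional columns. In either matrix, a column sum is stochastically bounded by $\Delta+\mathrm{Bin}(kN,2/N)$. By the Cauchy--Schwarz and Markov inequalities we can choose $C_0$, independently of the later constants, so that all $A_t$ are tame except with probability $\eps$.

Call the outcome \emph{good} if the construction succeeds, all $A_t$ are tame, and $A$ has none of the quasimodes in Lemma \ref{lem:quasi}. This has probability at least $1-\eps-o(1)$. We never condition on this event.

\subsection{Reducing the near-kernel}

We proceed in stages $h=H^n,H^{n-1},\dots,H$. Stage $h$ begins at some time $t$ and uses $m=C_1h$ chains. Put
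\[
h'=h/H,\qquad g=\lceil h'/8\rceil,\qquad\tau=e^{-\omega(g)^{22}},\qquad T=C_3\,\omega(g)^{22}.
\]
We show that, for a given $\eta_0\le1$,
\begin{equation}\label{eq:stage}
\cN(z-A_t,\eta_0)\le h\quad\Longrightarrow\quad\cN(z-A_{t+m},\eta_0e^{-4T})<h'
\end{equation}
on good outcomes, apart from two events of small probability. On good outcomes Lemma \ref{lem:spread} applies to $A_t$ and $A_{t+m}$, with dimension $g$ and $C_2=16(\ell+1)C_1H$.

We use a smoothed count of small singular values,
\begin{equation}
\Psi_\eta(X)=\frac1{2T}\log\frac{\det(X^*X+\eta^2e^{2T})}{\det(X^*X+\eta^2)} .
\end{equation}
Each eigenvalue $\sigma^2$ of $X^*X$ contributes a number in $[0,1]$. The contribution is one if $\sigma=0$, at least $1/2$ if $\sigma\le\eta$, and at most $e^{-2T}$ if $\sigma>\eta e^{2T}$. Since $Ne^{-2T}\le h'/16$,
\begin{equation}\label{eq:psi}
\tfrac12\cN(X,\eta)\le\Psi_\eta(X)\le\cN(X,\eta e^{2T})+h'/16 .
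\end{equation}
Write $\Gamma_X(\eta)=(X^*X+\eta^2)^{-1}$. If $P$ is the spectral projection of $X^*X$ on $[0,\eta^2]$, then
\begin{equation}\label{eq:GP}
\eta^2\Gamma_X(\eta)\succeq P/2 .
\end{equation}

\emph{Deleting rows.} Assume the hypothesis of (\ref{eq:stage}) and put $\eta_1=\eta_0e^{-2T}$. Reveal $e_{t+1},\dots,e_{t+m}$ in turn, deleting their rows from $z-A_t$. Let $Y$ be the transpose of the current matrix. Initially $\Psi_{\eta_1}(Y)\le2h$. Deleting column $i$ of $Y$ multiplies $\det(Y^*Y+\eta^2)$ by $\Gamma_Y(\eta)_{ii}$. It therefore lowers $\Psi_{\eta_1}(Y)$ by
\[
\frac1{2T}\log\frac{\Gamma_Y(\eta_1)_{ii}}{\Gamma_Y(\eta_1e^T)_{ii}}\ge0 .
\]
If $\eta_1^2\Gamma_Y(\eta_1)_{ii}\ge\tau^2/2$, this decrease is at least $1/2$.

Call a step \emph{ready} if at least $c_1N$ indices satisfy that inequality. Readiness is determined by what has been revealed. The unused slots of $\mathcal S$ lie in distinct rows and cover all but $c_1N/4$ rows. So a ready step selects such an index with conditional probability at least $c_1/2$. This can happen at most $4h$ times. For large $C_1$, the probability that all $m$ steps are ready is thus at most
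\begin{equation}\label{eq:fail1}
\Prob\big(\mathrm{Bin}(C_1h,c_1/2)\le4h\big)\le e^{-h}.
\end{equation}

On good outcomes, every step with $\cN(Y,\eta_1)\ge g$ is ready. To see this, extend the small singular vectors of $Y$ by zeros, apply Lemma \ref{lem:spread} to $(z-A_t)^{\T}$, and use (\ref{eq:GP}). Deleting columns cannot increase $\cN(Y,\eta_1)$. Outside the event in (\ref{eq:fail1}), we therefore end with $\cN(Y,\eta_1)\le g-1<h'/8$.

\emph{Inserting chains.} Delete also the $\ell m$ rows of the chains of this stage, and call the remaining rows of $z-A_t$ the matrix $X$. It has $(\ell+1)m$ more columns than rows, and $\cN(X^{\T},\eta_1)<h'/8$. With $\eta_2=\eta_1e^{-2T}$, (\ref{eq:psi}) gives
\begin{equation}\label{eq:start}
\Psi_{\eta_2}(X)=(\ell+1)m+\Psi_{\eta_2}(X^{\T})\le(\ell+1)m+3h'/16 .
\end{equation}
For each chain in turn, reveal its exits. Append to $X$ its $\ell$ rows and the row of its redirected slot, as they appear in $z-A_{t+m}$. At the end $X$ equals $z-A_{t+m}$, up to the order of the rows.

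Before an insertion, give row vectors the Hilbert norm $\|y\|_*^2=\eta_2^2\,y\Gamma_X(\eta_2)y^*$. The columns of the next chain vanish in $X$. Its coordinate vectors are therefore orthonormal for this norm and orthogonal to all other coordinate vectors.

Let $W$ be a block of $r\le\ell+1$ of the new rows, with Gram determinant $G$ in this norm. Appending $W$ lowers $\Psi_{\eta_2}$ by
\begin{equation}\label{eq:gain}
\frac1{2T}\log\frac{\det(I+W\Gamma_X(\eta_2)W^*)}{\det(I+W\Gamma_X(\eta_2e^T)W^*)}\ge r-\frac{C_\ell+\log(1/G)}{2T}.
\end{equation}
Indeed, the numerator is at least $G\eta_2^{-2r}$, and the denominator is at most $[(1+\|W\|^2)\eta_2^{-2}e^{-2T}]^r$. The left side is nonnegative for any block, so appending rows never increases $\Psi_{\eta_2}$.

On the chain columns, the $\ell$ chain rows form a triangular matrix with diagonal $z$. Their Gram determinant is thus at least $|z|^{2\ell}$. Now add $z^{-l}$ times the row of $x_l$, for each $l$, to the row of the redirected slot. The chain columns cancel, leaving
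\begin{equation}
y=y_0-\sum_{l=1}^\ell z^{-l}\sum_{\text{exits $e$ of }x_l}\delta_{j(e)}^{\T},
\end{equation}
where $y_0$ is already known. The Gram determinant of all $\ell+1$ rows is at least $|z|^{2\ell}\|y\|_*^2$.

Put $\tau_\ell=(\tau/6)\min(1,|z|^{-\ell})$, and say the insertion \emph{fails} if $\|y\|_*\le\tau_\ell$. By (\ref{eq:gain}), every insertion lowers $\Psi_{\eta_2}$ by at least $\ell-\kappa$. One that does not fail lowers it by at least $\ell+1-\kappa$. Here $\kappa=[C_\ell+\log(1/\tau)]/T$, and we choose $C_3$ so that $m\kappa\le h'/16$. If $f$ insertions fail, (\ref{eq:start}) yields
\begin{equation}\label{eq:end}
\Psi_{\eta_2}(z-A_{t+m})\le h'/4+f .
\end{equation}

\emph{Probability of failure.} Call an insertion \emph{ready} if, before its exits are revealed, $\|(\delta_j-\delta_{j'})^{\T}\|_*\ge\tau/2$ for at least $c_1N^2$ pairs. At least a fraction $c_1/2$ of the pairs outside $D$ are then separated in this sense.

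Since $k\ge2$, the second slot of each $x_l$ is an exit. Generate its column by drawing two independent uniform nodes outside $D$ and tossing a fair coin between them. Except with probability $C/\ell$, at least $c_1\ell/4$ of these pairs are separated. Switching the coin of such a pair changes $y$ by a vector of norm at least $3\tau_\ell$.

Kleitman's theorem \cite{Kleitman} states that, for $r$ vectors of norm at least one in a Hilbert space, at most $\binom r{\lfloor r/2\rfloor}$ of their $2^r$ subset sums lie in any set of diameter less than one. Apply it conditionally on everything except these coins. A ready insertion then fails with conditional probability at most $p=C/\sqrt\ell$, where $C$ depends only on $c_1$.

Suppose the outcome is good and $\cN(z-A_{t+m},\eta_2)\ge h'$. Appending rows decreases $\Gamma_X(\eta_2)$. So Lemma \ref{lem:spread} and (\ref{eq:GP}), applied to the final matrix, show that every insertion was ready. Moreover, (\ref{eq:psi}) and (\ref{eq:end}) give $f\ge h'/4$. For large $\ell$, the probability that at least $h'/4$ ready insertions fail is at most
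\begin{equation}\label{eq:fail2}
\Prob\big(\mathrm{Bin}(m,p)\ge h'/4\big)\le(4eC_1Hp)^{h'/4}.
\end{equation}
This proves (\ref{eq:stage}) on good outcomes outside the events in (\ref{eq:fail1}) and (\ref{eq:fail2}).

\subsection{Combining the stages}

Choose $H$ so that the bounds (\ref{eq:fail1}) sum to at most $\eps$ over $h=H,H^2,\dots$. Then choose $\ell$ so that the bounds (\ref{eq:fail2}) sum to at most $\eps$ over $h'=1,H,\dots$. Since $H^n>\gamma N/H$, Lemma \ref{lem:arith} supplies the hypothesis of the first stage with a constant $\eta_0$. All stages therefore succeed with probability at least $1-3\eps-o(1)$.

The stage with output $h'$ is reached after at most $C\omega(h')$ stages. Its final threshold is thus at least $\exp[-C\omega(h')^{23}]$. The matrix at that time differs from $A$ in at most $Ch'$ rows, and equals $A$ if $h'=1$. Consequently
\[
\cN\big(z-A,e^{-C\omega(h')^{23}}\big)\le Ch'\quad(h'=H,\dots,H^{n-1}),\qquad\cN\big(z-A,e^{-C\omega(1)^{23}}\big)=0 .
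\]
Successive values of $h'$ have ratio $H$, and the largest is of order $N$. Monotonicity of the singular values now gives Theorem \ref{thm:sing}, after adjusting $C$ and $\eps$. \qed

\section{The limiting spectrum}\label{sec:limit}

We prove Theorem \ref{thm:main} by Girko's Hermitization method \cite{Girko,BC}.

\subsection{Local limit and singular values}

A bounded exploration of the rewired network from a uniform node has the following limit. Start with the local limit of $B$, and rewire each slot with probability $q$. Each shortcut leads to the root of an independent copy. Each node is also the target of a Poisson number of shortcuts, with mean $qk$. Each of these belongs to the root of a further independent copy, in which a uniformly chosen root slot is conditioned to be that shortcut. The construction is repeated in all copies.

To justify this, note that finitely many uniform nodes are far apart with probability tending to one, and that the binomial numbers of incoming shortcuts converge to independent Poisson variables. For the same reason, explorations from two independent roots are asymptotically independent. Hence neighborhood frequencies converge in probability.

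Set to zero all columns of $A$ whose sum exceeds $d$. This is a perturbation of rank at most $kN/d$, so it changes the singular value distribution function of $z-A$ by at most $k/d$. The truncated matrix has bounded norm. The even moments of its shifted singular values are averages of bounded local functions, and so converge in probability. Letting $d\to\infty$ gives $\nu_z$. Tightness follows from $\|z-A\|_{\HS}^2\le N(|z|+k)^2$.

For $0<\eta\le1$ put
\[
\phi_N(z)=\frac1N\log|\det(z-A)|,\qquad\phi_{N,\eta}(z)=\frac1{2N}\sum_h\log(\sigma_h^2+\eta^2).
\]
The same second moment bound shows that $\phi_{N,\eta}(z)$ converges in probability to $\phi_\eta(z)=\frac12\int\log(t^2+\eta^2)\,d\nu_z(t)$. Fix a disc $\mathcal D\subset\C$. We shall prove
\begin{equation}\label{eq:goal}
\lim_{\eta\to0}\limsup_{N\to\infty}\E\int_{\mathcal D}(\phi_{N,\eta}-\phi_N)\,d^2z=0 .
\end{equation}

All eigenvalues of $A$ have modulus at most $k$, so $\int_{\mathcal D}\phi_N^2\le C$. Also $0\le\phi_{N,\eta}-\phi_N\le C+|\phi_N|$. The integrands are therefore uniformly integrable. It suffices to show that they tend to zero, in this order of limits, in measure with respect to the product of probability and area.

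\subsection{The case $\chi>1$}

For almost every $z$, on the event of Theorem \ref{thm:sing},
\[
\phi_{N,\eta}(z)-\phi_N(z)\le\frac12\int_0^1\log\Big(1+\eta^2e^{2C\log^{23}(e/x)}\Big)dx .
\]
This tends to zero with $\eta$ by dominated convergence. The exceptional probability is arbitrarily small. Integrating the resulting bound on probabilities over $z$ proves (\ref{eq:goal}).

\subsection{The case $\chi\le1$}

In the local limit, $\Out$ is now almost surely finite. The nodes reachable from the root form a Galton--Watson family of independent copies of this set. Its mean offspring is $\chi\le1$. The offspring number equals $k\ge2$ with probability at least $q^k$, so it is not identically one. The family therefore dies out.

Let $W$ be the set of nodes from which at most $L$ nodes can be reached along slots of $A$. Then $\limsup_N\E|W^c|/N\to0$ as $L\to\infty$. No slot leads from $W$ to $W^c$, so $A$ is block triangular with diagonal blocks $A_W$ and $A_{W^c}$.

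Each row of $(z-A_W)^{-1}$ is, up to zeros and relabeling, a row of the inverse of one of finitely many matrices of size at most $L$. For transcendental $z$ this gives $\|(z-A_W)^{-1}\|_{\HS}^2\le C(z,L)N$. The inequalities of Fischer and Hadamard, applied to $(z-A)(z-A)^*+\eta^2$, now yield
\[
\phi_{N,\eta}-\phi_N\le C(z,L)\eta^2+C\frac{|W^c|}N-\frac1N\log|\det(z-A_{W^c})| .
\]
The last term has $L^1(\mathcal D)$ norm at most $C|W^c|/N$. Letting $N\to\infty$, then $\eta\to0$, and then $L\to\infty$ gives convergence in measure. This proves (\ref{eq:goal}).

\subsection{Convergence of the eigenvalues}

For fixed $\eta$, the functions $\phi_{N,\eta}$ are uniformly bounded on $\mathcal D$. Hence $\E\int_{\mathcal D}|\phi_{N,\eta}-\phi_\eta|\to0$, and in particular $\int_{\mathcal D}\phi_\eta\ge-C$ uniformly in $\eta$. By monotone convergence, $\phi_\eta\downarrow\phi$ in $L^1(\mathcal D)$. Together with (\ref{eq:goal}), this gives $\E\int_{\mathcal D}|\phi_N-\phi|\to0$.

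For every smooth compactly supported $f$ we conclude that
\[
\frac1N\sum_lf(\lambda_l(A))=\frac1{2\pi}\int\phi_N\nabla^2f\,d^2z\ \longrightarrow\ \frac1{2\pi}\int\phi\,\nabla^2f\,d^2z
\]
in probability. All eigenvalues lie in a fixed disc, so the limit is a probability measure and the convergence is weak. This proves Theorem \ref{thm:main}. \qed

\section{Comparison with mean field theory}\label{sec:mf}

Let $B$ be the ring, and let $\mu_{k,q}$ be the limiting law of the eigenvalues of $\Lambda$. It is $\mu$ shifted by $-k$. At fixed $k$ and $q$, the mean field eigenvalues of \cite{GGKT} have as their limit the law $\mu^{\mathrm{mf}}_{k,q}$ of
\begin{equation}
-k+(1-q)\left(\frac{\sin((k+1)x)}{\sin x}-1\right),\qquad x\text{ uniform on }(0,\pi).
\end{equation}
This is the limiting spectrum of $(1-q)B-kI$. For $q<1$ it is real, has no atoms, and has no mass in the gap $(-qk,0]$.

\begin{corollary}
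Let $k\ge2$ be even and $0<q<1$. The quadratic Wasserstein distance satisfies
\[
W_2(\mu_{k,q},\mu^{\mathrm{mf}}_{k,q})\le\sqrt{2kq(2-q)} .
\]
If $\lambda$ is an adjacency eigenvalue of a finite directed subgraph of the infinite ring lattice, then $\mu_{k,q}$ has an atom at $\lambda-k$. In particular, its atoms accumulate at zero, and for $k\ge4$ some are not real.
\end{corollary}

\begin{proof}
By Kahan's inequality \cite{Kahan}, the eigenvalues of any matrix $X$ and any Hermitian matrix $Y$ of the same size can be paired with total squared distance at most $2\|X-Y\|_{\HS}^2$. In probability,
\[
N^{-1}\|A-(1-q)B\|_{\HS}^2\to kq(1-q)+kq .
\]
Theorem \ref{thm:main} then gives the distance bound.

Place the finite subgraph on an interval $J$. Consider the event that the links within $J$ are exactly those of the subgraph, and that no slot with row outside $J$ points into $J$. Its probability is bounded below independently of $N$. Each of the disjoint translates of $J$ on which it occurs contributes a diagonal block to a block triangular form of $A$. The expected multiplicity of $\lambda$ is therefore at least $cN$. Weak convergence, applied to the closed set $\{\lambda\}$, gives the atom.

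The largest adjacency eigenvalue of an intact interval tends to $k$ from below as its length grows. For $k\ge4$ the lattice contains a directed triangle, whose eigenvalues are the cube roots of unity.
\end{proof}

After dividing the eigenvalues by $k$, as in \cite{GGKT}, the mean field error for the distribution is thus $O(\sqrt{q/k})$. It is nonzero for every fixed $k$ and $0<q<1$.

\section{Summary and discussion}\label{sec:sum}

We have shown that the complex spectrum of a directed small-world network has a deterministic limit at fixed degree and any fixed $q>0$. The proof uses no geometric property of the base network beyond bounded degrees and local convergence. It covers rings, higher-dimensional lattices and irregular networks, as well as the fully random network of fixed in-degree at $q=1$. Two base sequences with the same local limit acquire the same limiting spectrum after rewiring, even if their original spectra are entirely different.

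The mechanism is a competition between entropy and shortcuts. A deterministic network admits few supports for approximate eigenvectors. When the shortcuts branch, they are exponentially unlikely to be compatible with any one of these supports. Near-kernel spaces must then be extended, and a small reserve of random links removes them.

Our results concern the distribution of eigenvalues and do not locate the individual extreme ones. They do not cover $q\to0$ or $k\to\infty$ with $N$, and the exponent in Theorem \ref{thm:sing} has not been optimized. It remains open to describe the non-atomic part of $\mu_{k,q}$, and to find how few shortcuts suffice to make the spectrum depend only on local structure.

\end{document}
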